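# A Sharp Finite Sample Analysis of Linear-Categorical TD Learning without Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what is gained by preconditioning distributional temporal difference (TD) learning with linear function approximation. The unpreconditioned (vanilla) algorithm runs semi-gradient descent on the probabilities of $K+1$ atoms. Its best known sample complexity is of order $K^4\varepsilon^{-2}+K^6$, and a preconditioner has been considered necessary for a bound free of $K$. We show that the vanilla algorithm has a $K$-free bound on every instance, of order $\varepsilon^{-4}$, which is tight in the Cramér distance. In the $1$-Wasserstein distance, the exponent depends on the features. With one-hot features, the vanilla algorithm needs only $\widetilde{\mathcal O}(\lambda^{-1}(1-\gamma)^{-3}\varepsilon^{-2})$ samples, where $\lambda$ is the least eigenvalue of the feature covariance. With general features the exponent $4$ cannot be improved, even for deterministic returns, a realizable model, and a fixed number of well-conditioned features.

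## 1 Introduction

Distributional policy evaluation asks for the law of the discounted return of a policy [1, 3]. A standard approach stores this law on a grid of $K+1$ atoms and updates it by temporal differences. In the tabular case, this approach is now well understood [10, 15, 19, 20].

With linear features [2, 13], there are two natural ways to descend the Cramér loss. The vanilla algorithm, which goes back to [3, Section 9.6], differentiates with respect to the weights of the probability mass function (PMF). The Linear-CTD algorithm of Peng, Jin, Zhang and Zhang [16] uses the weights of the cumulative distribution function (CDF) instead. The two have the same fixed point and differ by a preconditioner whose condition number is of order $K^2$.

Peng et al. prove a $K$-free sample complexity of order $\varepsilon^{-2}$ for Linear-CTD. For the vanilla algorithm they state a bound of order $K^4\varepsilon^{-2}+K^6$, and they assert that it cannot achieve a $K$-free rate. Their approximation bound calls for $K\simeq\varepsilon^{-2}$, which makes the vanilla guarantee $\varepsilon^{-12}$. Yet in their experiment, the vanilla algorithm needs between 37,000 and 40,000 iterations for every tested $K$ from 30 to 450. This leads to the following question: *What does the preconditioner actually buy as the grid is refined?*

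We show that it buys a better exponent of $\varepsilon$, while independence of $K$ holds without it. In the Wasserstein distance, even this gain is absent for tabular features.

**Notation.** We write $H=(1-\gamma)^{-1}$. The symbols $\lesssim,\gtrsim,\simeq$ hide universal constants unless stated otherwise. The symbol $\widetilde{\mathcal O}$ also hides logarithms of $H$, $\lambda^{-1}$ and $\varepsilon^{-1}$, but nothing depending on $K$. The norm $\|\cdot\|$ and the product $\langle\cdot,\cdot\rangle$ are Euclidean, $\|\cdot\|_1$ is the $\ell^1$ norm, $*$ is convolution on $\mathbb Z$, and $\#$ denotes pushforward.

**Contributions.** We prove three results on the vanilla algorithm.

1. On every instance it reaches accuracy $\varepsilon$ after
$$T=\widetilde{\mathcal O}\Big(\frac H\lambda\Big[\frac{H^2}{\varepsilon^2}+\min\Big\{K^2,\frac{H^4}{\varepsilon^4}\Big\}\Big]\Big)$$
samples. No regularity or positivity of the fixed point is assumed. In the Cramér distance, the second term is tight in all four parameters.
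2. For one-hot features and the $1$-Wasserstein distance, the second term can be deleted.
3. For general features, the exponent $4$ is also tight in the $1$-Wasserstein distance. The hard instances are obtained from one-hot instances by adding features whose true coefficients are zero.

**Organization.** Section 2 fixes the setting and Section 3 defines the algorithm. Section 4 states the results, Section 5 outlines their proofs, and Section 6 concludes. Related work is discussed in Appendix A, and the remaining appendices complete the proofs.

## 2 Backgrounds

### 2.1 Distributional Policy Evaluation

Fix a Markov decision process with discount factor $\gamma\in(0,1)$ and rewards in $[0,1]$, and a policy $\pi$ with stationary distribution $\mu$. The law of the return from state $s$ is $\eta^\pi(s)$. We use the generative model setting of [16]: the data $(s_t,r_t,s_t')$ are independent copies of a transition $(s,r,s')$ with $s\sim\mu$. In particular $s'\sim\mu$.

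The distances $W_1$ and $\ell_2$ (Cramér) are the $L^1$ and $L^2$ distances between CDFs. Their root mean squares over $s\sim\mu$ are $W_{1,\mu}$ and $\ell_{2,\mu}$.

### 2.2 Linear-Categorical Parametrization

The features $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|\le1$, and $\Sigma=\mathbb E[\phi(s)\phi(s)^\top]$ has least eigenvalue $\lambda>0$. We assume throughout that the constant function lies in the span of the features and that $K\ge H$.

The atoms are $kH/K$ for $k=0,\dots,K$, and we identify each atom with its index. Let $I=\{0,\dots,K-1\}$. Let $F_p$ be the CDF of a signed measure $p$ of unit mass on the atoms, and let $\nu$ be the uniform distribution. A parameter $\theta=(\theta(k))_{k\in I}\in\mathbb R^{dK}$ defines the signed measure $\eta_\theta(s)$ whose CDF on $I$ is
$$F_\nu+\theta[s],\qquad \theta[s]:=(\phi(s)^\top\theta(k))_{k\in I}.$$
Matrices of size $K\times K$ act on parameters through the index $k$.

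The categorical backup pushes $p$ forward by $x\mapsto r+\gamma x$ and splits each point mass linearly between the two neighboring atoms. The resulting CDF has the form $F_\nu+Y(r)(F_p-F_\nu)+b(r)$, where $Y(r)$ is the matrix $C\tilde G(r)C^{-1}$ of [16]. Put
$$\Delta_t(\theta)=\theta[s_t]-Y(r_t)\theta[s_t']-b(r_t),\qquad g_t(\theta)=\Delta_t(\theta)\otimes\phi(s_t).$$
By [16, Theorem 3.1], the affine map $\mathbb Eg_t$ has a unique zero $\theta^\star$, so that $\mathbb Eg_t(\theta)=\bar A(\theta-\theta^\star)$. We write $p^\star(s)$ for the PMF of $\eta_{\theta^\star}(s)$. Its entries may be negative.

For a map $f$ from states to sequences, let $\|f\|_\mu^2=\mathbb E\|f(s)\|^2$ and $\|f\|_{1,\mu}^2=\mathbb E\|f(s)\|_1^2$. We apply these norms to a parameter through $s\mapsto\theta[s]$. Our two losses are
$$\mathcal W(\theta)=W_{1,\mu}(\eta_\theta,\eta_{\theta^\star})=\frac HK\|\theta-\theta^\star\|_{1,\mu},\qquad
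\mathcal C(\theta)=\sqrt H\,\ell_{2,\mu}(\eta_\theta,\eta_{\theta^\star})=\frac H{\sqrt K}\|\theta-\theta^\star\|_\mu .$$
By Cauchy–Schwarz, $\mathcal W\le\mathcal C$.

## 3 Vanilla Linear-Categorical TD Learning

Let $C\in\mathbb R^{K\times K}$ be the lower triangular matrix of ones, so that $\|C\|\le K$. Its inverse is the difference operator $(Df)(k)=f(k)-f(k-1)$, with $f(-1)=0$. Linear-CTD is the recursion $\theta_t=\theta_{t-1}-\alpha g_t(\theta_{t-1})$. In the same coordinates, the vanilla algorithm as formulated in [16] is
$$\text{Vanilla-CTD:}\qquad\theta_t=\theta_{t-1}-\alpha\,CC^\top g_t(\theta_{t-1}).\tag{1}$$

Throughout, we start from $\theta_0=0$ and use a constant step size with
$$\beta:=\alpha K^2\in(0,1/4].$$
The scaling $K^{-2}$ is the one found in [16] to be needed for stability in experiments. The output is the tail average
$$\bar\theta_T=\frac1{\lceil T/2\rceil}\sum_{t=\lfloor T/2\rfloor}^{T-1}\theta_t .$$
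The sample complexity $T_{\mathcal W}(\varepsilon)$ is the least $T_0\ge1$ such that $\mathbb E\mathcal W^2(\bar\theta_T)\le\varepsilon^2$ for all $T\ge T_0$. We define $T_{\mathcal C}(\varepsilon)\ge T_{\mathcal W}(\varepsilon)$ in the same way.

Two quantities govern the analysis:
$$\tau=\frac{\beta\lambda T}H,\qquad L_T=\frac K{\sqrt\tau}=\sqrt{\frac H{\alpha\lambda T}}.$$
Informally, after $T$ steps the algorithm has learned the target up to a blur of $L_T$ atoms. This is a fraction $\tau^{-1/2}$ of the grid, whatever the value of $K$.

## 4 Non-Asymptotic Statistical Analysis

### 4.1 Convergence for Arbitrary Features

**Theorem 4.1.** Let $R=K\|p^\star\|_\mu^2$. Then $R\le K$, and for all $T\ge2$,
$$\mathbb E\mathcal W^2(\bar\theta_T)\le\mathbb E\mathcal C^2(\bar\theta_T)\lesssim H^2\min\Big\{\frac1{\sqrt\tau},\ \frac R\tau e^{-\tau/(24K^2)}\Big\}+\frac{H^3\log^2T}{\lambda T}.$$

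The first term is the squared bias and the second is the variance. Solving for $T$ gives the following bound.

**Corollary 4.1.** For $\alpha=1/(4K^2)$ and $\varepsilon\in(0,H)$,
$$T_{\mathcal C}(\varepsilon)=\widetilde{\mathcal O}\Big(\frac H\lambda\Big[\frac{H^2}{\varepsilon^2}+\min\Big\{K^2,\frac{H^4}{\varepsilon^4}\Big\}\Big]\Big).$$

**Remark 1 (Comparison with the known bound).** The previous guarantee for (1), from [16] and tabulated in [8, Table 1], is
$$\widetilde{\mathcal O}\big(K^4H^2\lambda^{-1}(\|\theta^\star\|_{V_1}^2+1)(\varepsilon^{-2}+K^2\lambda^{-1})\big),\qquad \|\theta^\star\|_{V_1}=HK^{-1/2}\|\theta^\star\|_\mu .$$
Corollary 4.1 gives $\widetilde{\mathcal O}(H^5\lambda^{-1}\varepsilon^{-4})$ for every $K$. This agrees qualitatively with the flat iteration counts observed in [16]. The quantity $R$ is the mean squared $L^2$ norm of the histogram density of $p^\star$, rescaled to cells of width $1/K$. When $R$ stays bounded, Theorem 4.1 gives the parametric rate.

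**Proposition 4.1.** Consider $d$ states with one-hot features, zero rewards and a uniformly distributed next state, so that $\lambda=1/d$. If $1\le\tau\le(K/256)^2$, then
$$\mathbb E\mathcal C^2(\bar\theta_T)\gtrsim H^2\tau^{-1/2},\qquad\mathbb E\mathcal W^2(\bar\theta_T)\gtrsim H^2\tau^{-1}.$$

Hence $T_{\mathcal C}(\varepsilon)\gtrsim H\lambda^{-1}\min\{K^2,H^4\varepsilon^{-4}\}$ on this instance, once $K$ and $H/\varepsilon$ exceed a universal constant. This settles the Cramér distance and leaves a gap in $W_1$. The next two theorems show that both ends of the gap occur.

### 4.2 Wasserstein Convergence for One-Hot Features

Call the features *one-hot* if every $\phi(s)$ is a standard basis vector. This covers the tabular case and state aggregation.

**Theorem 4.2.** For one-hot features and all $T\ge2$,
$$\mathbb E\mathcal W^2(\bar\theta_T)\lesssim\frac{H^3\log^2T}{\beta\lambda T}.$$
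In particular, $\alpha=1/(4K^2)$ gives $T_{\mathcal W}(\varepsilon)=\widetilde{\mathcal O}(H^3\lambda^{-1}\varepsilon^{-2})$ for $\varepsilon\in(0,H)$.

By Proposition 4.1 this is tight up to logarithms. It has the same order as the sharp bounds for tabular categorical TD learning [10, 15], which is the preconditioned algorithm. Those bounds hold in the stronger supremum over states.

### 4.3 A Wasserstein Lower Bound for Linear Features

**Theorem 4.3.** Let $\gamma\in(1/2,1)$ be rational. There are $c\in(0,1)$ and $m_0$, depending only on $\gamma$, with the following property. For every power of two $m\ge m_0$ and every integer $n\ge2$, there is an instance with $4m$ states and $d=3m$ features such that:

1. The features do not depend on $n$, and the eigenvalues of $\Sigma$ lie in $[\frac1{14m},\frac1{2m}]$.
2. The return from each state is deterministic, every $p^\star(s)$ is a probability vector, and $W_{1,\mu}(\eta_{\theta^\star},\eta^\pi)\le H^2/K$.
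3. For all $\varepsilon\le(c/m)^{n/2}$, $K\ge\varepsilon^{-2}$ and $\beta\le1/4$,
$$T_{\mathcal W}(\varepsilon)\ge\beta^{-1}m\,(cm)^{2n}.$$

**Corollary 4.2.** Fix such a $\gamma$ and $\delta\in(0,1)$. There is a fixed feature map on a fixed finite state space with the following property. For every small enough $\varepsilon$, some instance satisfying items 1 and 2 has $T_{\mathcal W}(\varepsilon)\ge\varepsilon^{-4+\delta}$ for all $K\ge\varepsilon^{-2}$ and all $\beta\le1/4$.

*Proof.* Fix $m$ with $cm\ge(m/c)^{1-\delta/8}$, and take the largest $n$ with $\varepsilon\le(c/m)^{n/2}$. Then $(cm)^{2n}\ge((c/m)^2\varepsilon^{-4})^{1-\delta/8}$. ∎

Alternatively, fix $n$, let $m\to\infty$, and take $\varepsilon=(c/m)^{n/2}$. Then $\lambda^{-1}\simeq\varepsilon^{-2/n}$ and $T_{\mathcal W}(\varepsilon)\gtrsim\lambda^{-1}\varepsilon^{-4}$, with constants depending on $\gamma$ and $n$. This matches Corollary 4.1 with no loss in the exponent.

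**Remark 2 (Redundant features change the exponent).** On the instances of Corollary 4.2, Linear-CTD needs $\widetilde{\mathcal O}(\varepsilon^{-2})$ samples [16, Theorem 4.1], with $m$ and $\gamma$ fixed. So does Vanilla-CTD, by Theorem 4.2, after deleting $m$ features whose coefficients in $\theta^\star$ vanish and rescaling the rest. The approximation error is at most $H^2\varepsilon^2$, so the same separation holds for the distance to $\eta^\pi$.

## 5 Proof Outlines

The lemmas of this section are proved in Appendix B.

### 5.1 Random Rounding

For $U$ uniform on $[0,1)$ and independent of $(r,s')$, define
$$\sigma(j)=\lfloor rK/H+\gamma j+U\rfloor,\qquad j\in\mathbb Z.$$
This map is onto, has increments in $\{0,1\}$, and sends $\{0,\dots,K\}$ into itself. The categorical backup of $p$ equals $\mathbb E_U\sigma_\#p$. A shift of $U$ modulo one is uniform, so
$$\text{given }(r,s'),\quad(\sigma(j+i)-\sigma(j))_{i\in\mathbb Z}\ \text{ has the law of }\ (\lfloor\gamma i+U\rfloor)_{i\in\mathbb Z}\quad\text{for every }j.\tag{2}$$

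Call $j$ *retained* if $\sigma(j+1)=\sigma(j)+1$. This has probability $\gamma$, and $\sigma$ is a bijection from the retained indices onto $\mathbb Z$. Define $(Sf)(\sigma(j))=f(j)$ for retained $j$. Then $SF_p=F_{\sigma_\#p}$ and $\mathbb E_U\|Sf\|^2=\gamma\|f\|^2$. The operator $S$ preserves sequences supported on $I$, and on these $\mathbb E_US=Y(r)$.

We will apply the same estimates on the state space and on a path space, so we isolate what they use. A *system* consists of the following.

- A random tuple $(s,r,U,s')$ with $s,s'\sim\mu$, $r\in[0,1]$, and $U$ uniform and independent of $(r,s')$.
- A closed subspace $\mathcal V\subset L^2(\mu)$ containing the constants, and a self-adjoint operator $G$ on $\mathcal V$ with spectrum in $[\lambda,1]$. A *field* is a finitely supported sequence, indexed by $\mathbb Z$, of elements of $\mathcal V$.
- A field $p$ of unit mass, supported on $\{0,\dots,K\}$, with
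$$\mathbb E\big[\varphi(s)\big(p(s)-\sigma_\#p(s')\big)\big]=0\quad\text{for all }\varphi\in\mathcal V.\tag{3}$$

For fields, put $\mathcal B(f,v)=\mathbb E\langle f(s),v(s)-Sv(s')\rangle$ and $\mathcal E(f)=\mathcal B(f,f)$. For complex fields, $\mathcal E$ denotes the real part. Expanding the square gives
$$2\mathcal E(f)=\mathbb E\|f(s)-Sf(s')\|^2+H^{-1}\|f\|_\mu^2.\tag{4}$$
On fields supported on $I$, define $\mathsf A$ by $\langle f,\mathsf Av\rangle_\mu=\mathcal B(f,v)$. By (4), $\|\mathsf Af\|_\mu^2\le2\mathcal E(f)$. Put $\|f\|_D=\|G^{-1/2}Df\|_\mu$ and consider
$$f_{t+1}=f_t-\alpha\,CC^\top G\mathsf Af_t.\tag{5}$$

In the *feature system*, $U$ is independent of the transition, $\mathcal V$ is the span of the features, $G(\phi^\top x)=\phi^\top\Sigma x$, and $p=p^\star$. There $G\mathsf A$ corresponds to $\bar A$, $\|\theta\|_D=\|D\theta\|$, and $\|\bar A\theta\|^2\le2\mathcal E(\theta)$. The mean error $f_t=\mathbb E\theta_t-\theta^\star$ solves (5) with $f_0=F_\nu-F_p$.

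### 5.2 The Mean Path

Although $p$ is signed, translation-invariant quadratic forms are no larger on it than on a point mass.

**Lemma 5.1.** In any system, every positive definite function $N:\mathbb Z\to\mathbb R$ satisfies
$$\mathbb E\sum_{j,j'}p_j(s)p_{j'}(s)N(j-j')\le N(0).$$
In particular, $\|x*p\|_\mu\le\|x\|$ for every finitely supported sequence $x$.

Call a field $v$ *$B$-admissible* if $\mathcal B(f,v)^2\le B\,\mathcal E(f)$ for all fields $f$. For an integer $L\ge1$, let $\nu_L$ be uniform on $\{0,\dots,L-1\}$, and put $\kappa_L(i)=(1-\frac{i+1}L)_+\mathbf 1\{i\ge0\}$. Then $\kappa_L*p=F_p-F_{\nu_L*p}$ is the error caused by blurring $p$ over $L$ atoms.

**Lemma 5.2.** The field $\kappa_L*p$ is $2(L-1)/H$-admissible. The field $F_\nu-F_p$ is $8K/H$-admissible, and $\|b(r)\|\le2\sqrt K/H$.

**Lemma 5.3.** Let $v$ be $B$-admissible, with restriction $v_I$ to $I$. Every solution of (5) satisfies
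$$\|f_T-v_I\|_D^2+\alpha\sum_{t<T}\mathcal E(f_t)\le\|f_0-v_I\|_D^2+18\alpha BT.$$

Blurring over about $L_T$ atoms balances the two terms on the right.

**Lemma 5.4.** In any system, the solution of (5) with $f_0=F_\nu-F_p$ satisfies
$$\frac1T\sum_{t<T}\|f_t\|_\mu^2\lesssim\min\{L_T,L_T^2\}\qquad\text{for all }T\ge1.$$

### 5.3 The Fluctuations

The mean iteration contracts only at a rate of order $K^{-2}$. We avoid this rate by bounding its resolvent.

**Lemma 5.5.** For $T\ge2$, $\ \mathbb E\|\bar\theta_T-\mathbb E\bar\theta_T\|_\mu^2\lesssim KH\log^2T/(\lambda T)$.

Theorem 4.1 and Proposition 4.1 follow from these lemmas (Appendix B.5).

### 5.4 Key Steps in the Wasserstein Bounds

The bias has squared $\ell^2$ norm at most of order $L_T$. Its $\ell^1$ norm is then at most of order $L_T$ if it is concentrated on about $L_T$ atoms, but can reach $\sqrt{KL_T}$ if it is spread over the grid. These two cases give the exponents $2$ and $4$.

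**Concentration for one-hot features.** Here $G$ is a multiplication operator, so the mean iteration is a conditional expectation of an iteration indexed by entire future trajectories. Given a trajectory, the target is a single atom. A weighted energy estimate shows that the error stays near this atom (Appendix C).

**Spreading for general features.** If $G$ mixes states, the error at an atom leaks into redundant features. We choose these features so that each backup splits a localized error into about $m$ copies, each of relative size about $m^{-1/2}$. This loses a constant factor in $\ell^2$ and gains a factor of order $\sqrt m$ in $\ell^1$, until the copies fill the grid (Appendix D).

## 6 Conclusions

Vanilla linear-categorical TD learning converges at a rate independent of the number of atoms. Preconditioning improves its worst-case sample complexity from $\varepsilon^{-4}$ to $\varepsilon^{-2}$. In the Wasserstein distance, preconditioning is unnecessary for one-hot features, and it can become necessary once redundant features are added.

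Our results concern mean squared error, independent samples, zero initialization and constant step sizes $\alpha\le1/(4K^2)$. The lower bounds are specific to the algorithm. Markovian data, and the Wasserstein rate for a general basis of the tabular class, remain open.

## Appendix A. Related Work

**Distributional reinforcement learning.** The closest work is [16], from which we take the setting and both algorithms. Jin et al. [8] add variance reduction and instance-dependent bounds for the preconditioned method. Kastner et al. [9] use a different preconditioner to obtain convergence under a Kullback–Leibler loss. We know of no earlier $K$-free upper bound, and no earlier lower bound, specific to (1).

**Optimization and stochastic approximation.** Comparing the iterates with a smoothed solution to obtain grid-free rates is an idea of Jacobs et al. [7] and Chizat [5]. For convex objectives on measures in one dimension, Chizat's rates include the exponent $1/2$ of our squared Cramér bias. Those results do not cover semi-gradient iterations or sampling noise.

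Recursion (1) resembles kernel TD learning with a Brownian kernel in the return variable. Berthier et al. [4] analyze regularized kernel TD under an assumed source condition. Here Lemmas 5.1 and 5.2 derive the needed regularity from the Bellman equation. Identity (4) is a distributional form of the decomposition in [12, 14], and universal step sizes for scalar TD are studied in [11]. Appendix C borrows coupling from the past [17] and weighted resolvent estimates in the style of [6].

## Appendix B. Omitted Proofs in Sections 4.1 and 5

### B.1 Proof of Lemma 5.1

Write $\mathcal Q(N)$ for the left side. By (3), each linear functional of $p(s)$ is an orthogonal projection, in $L^2$ of the underlying probability space, of the same functional of $\sigma_\#p(s')$. A positive semidefinite form is a sum of squares of such functionals. Hence, using (2),
$$\mathcal Q(N)\le\mathbb E\sum_{j,j'}p_j(s')p_{j'}(s')N(\sigma(j)-\sigma(j'))=\mathcal Q(N^+),\qquad N^+(i):=\mathbb EN(\lfloor\gamma i+U\rfloor).$$
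The function $N^+$ is positive definite because $N^+(j-j')=\mathbb EN(\sigma(j)-\sigma(j'))$, so we may iterate.

The Markov chain $i\mapsto\lfloor\gamma i+U\rfloor$ multiplies the expected absolute value by $\gamma$ at each step, and is therefore absorbed at $0$. Since $N$ is bounded, its iterates converge pointwise to the constant $N(0)$. As $p$ has unit mass and finite support, $\mathcal Q(N)\le N(0)$. For the last claim, take $N(i)=\sum_kx(k)x(k+i)$. ∎

### B.2 Proof of Lemma 5.2

Write $\kappa=\kappa_L$ and define
$$c_j(i)=\mathbf 1\{i\text{ retained}\}\big[\kappa(\sigma(i)-\sigma(j))-\kappa(i-j)\big],\qquad c=\sum_jp_j(s')c_j.$$
Then $\kappa*\sigma_\#p(s')-S(\kappa*p(s'))=Sc$. By (3), and because $c$ is supported on retained indices,
$$\mathcal B(f,\kappa*p)=\mathbb E\langle f(s),Sc\rangle=\mathbb E\langle f(s)-Sf(s'),Sc\rangle+\mathbb E\langle f(s'),\bar c*p(s')\rangle,\tag{6}$$
where $\bar c=\mathbb Ec_0$ and the last term uses (2).

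For $i<0$ we have $c_0(i)=0$, since a retained $i<0$ has $\sigma(i)<\sigma(0)$. For $i\ge0$, put $i'=\min\{i,L-1\}$. Since $0\le\sigma(i)-\sigma(0)\le i$ and $\kappa$ is nonincreasing on $\mathbb N$,
$$0\le c_0(i)\le\frac{i'-(\sigma(i')-\sigma(0))}L\le1.$$
Taking expectations gives $0\le\bar c(i)\le1/H$. The bijection property of $\sigma$ gives
$$\sum_i\bar c(i)=(1-\gamma)\sum_i\kappa(i)=\frac{L-1}{2H}=:B_0.$$
Therefore $\mathbb E\|c_0\|^2\le B_0$ and $\|\bar c\|^2\le B_0/H$.

By (2), $\mathbb E_U\langle c_j,c_{j'}\rangle$ is a positive definite function of $j-j'$ that does not depend on $r$. Lemma 5.1 thus gives $\mathbb E\|Sc\|^2=\mathbb E\|c\|^2\le B_0$ and $\|\bar c*p\|_\mu^2\le B_0/H$. Cauchy–Schwarz in (6), together with (4), yields $\mathcal B(f,\kappa*p)^2\le4B_0\mathcal E(f)$.

For the second claim, note that $|\sigma(j)-j|\le K/H+1\le2K/H$ on $\{0,\dots,K\}$. So $SF_\nu-F_\nu$ is supported on $I$ and has entries of size at most $2/H$. Its average over $U$ is $b(r)$, which proves the bound on $b$. By (3) and (4),
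$$\mathcal B(f,F_\nu-F_p)^2=\big(\mathbb E\langle f(s),F_\nu-SF_\nu\rangle\big)^2\le\frac{4K}{H^2}\|f\|_\mu^2\le\frac{8K}H\mathcal E(f).\qquad∎$$

### B.3 Proofs of Lemmas 5.3 and 5.4

Taking $f=v$ in the definition of admissibility gives $\mathcal E(v)\le B$. Cauchy–Schwarz for $\mathcal E$ gives $|\mathcal B(v,f)+\mathcal B(f,v)|\le2\sqrt{B\mathcal E(f)}$, so $|\mathcal B(v,f)|\le3\sqrt{B\mathcal E(f)}$. For $f$ supported on $I$, we have $\mathcal B(v_I,f)=\mathcal B(v,f)$. Since $DC=\mathrm{Id}$,
$$\|f_{t+1}-v_I\|_D^2-\|f_t-v_I\|_D^2=-2\alpha\mathcal E(f_t)+2\alpha\mathcal B(v,f_t)+\alpha^2\|C^\top G^{1/2}\mathsf Af_t\|_\mu^2.$$
The middle term is at most $\alpha(\mathcal E(f_t)/2+18B)$. The last term is at most $2\alpha\beta\mathcal E(f_t)\le\alpha\mathcal E(f_t)/2$. Summing proves Lemma 5.3.

Now let $f_0=F_\nu-F_p$, $1\le L\le K$ and $v=-\kappa_L*p$. On $I$ we have $D(f_0-v_I)=\nu-\nu_L*p$, whose norm is at most $2/\sqrt L$ by Lemma 5.1. Hence
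$$\|f_T-v_I\|_D^2+\alpha\sum_{t<T}\mathcal E(f_t)\le\frac4{\lambda L}+\frac{36\alpha T(L-1)}H.\tag{7}$$
By (4), this gives $T^{-1}\sum_{t<T}\|f_t\|_\mu^2\le8L_T^2/L+72(L-1)$. If $L_T\le K$, take $L=\lceil L_T\rceil$. If $L_T>K$, apply Lemma 5.3 with $v=f_0$ instead, which gives the bound $288K$. This proves Lemma 5.4. ∎

### B.4 Proof of Lemma 5.5

**Size of the noise.** For fixed $\theta$, (4) and the bound on $b$ give
$$\mathbb E\|\Delta_t(\theta)\|^2\le4\mathcal E(\theta)+\frac{8K}H,\qquad2\,\mathbb E\langle\theta,g_t(\theta)\rangle\ge2\mathcal E(\theta)-2\sqrt{\frac{8K}H\mathcal E(\theta)}\ge\frac32\mathcal E(\theta)-\frac{16K}H.$$
Since $D\theta_t=D\theta_{t-1}-\alpha C^\top g_t(\theta_{t-1})$ and $\|g_t\|\le\|\Delta_t\|$,
$$\mathbb E\|D\theta_t\|^2\le\mathbb E\|D\theta_{t-1}\|^2-\frac\alpha2\mathbb E\mathcal E(\theta_{t-1})+\frac{18\alpha K}H.$$
Thus $\sum_{t<T}\mathbb E\mathcal E(\theta_t)\le36KT/H$. The martingale differences $e_t=g_t(\theta_{t-1})-\bar A(\theta_{t-1}-\theta^\star)$ therefore satisfy
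$$\sum_{t\le T}\mathbb E\|e_t\|^2\le152KT/H.\tag{8}$$

**Propagation of the noise.** Let $P=\mathrm{Id}-\alpha CC^\top\bar A$ and $R_n=\alpha\sum_{t<n}P^tCC^\top$. Then
$$\sum_{t<n}(\theta_t-\mathbb E\theta_t)=-\sum_{j=1}^{n-1}R_{n-j}e_j.\tag{9}$$
Lemma 5.3 with $v=0$ shows that $P$ is nonexpansive for $\|\cdot\|_D$. So for $0<|\zeta|<1$,
$$\sum_{n\ge0}\zeta^nR_n=\frac{(zD^\top D+\bar A)^{-1}}{1-\zeta},\qquad z:=\frac{1-\zeta}{\alpha\zeta}.\tag{10}$$
Since $|1+\alpha z|>1$, we have $-\operatorname{Re}z\le\alpha|z|^2/2$.

Suppose $(zD^\top D+\bar A)x=e$. Then $zDx=C^\top(e-\bar Ax)$, and
$$\mathcal E(x)=\operatorname{Re}\langle e,x\rangle-\operatorname{Re}z\,\|Dx\|^2\le\|e\|\|x\|+\frac\beta2\|e-\bar Ax\|^2\le\|e\|\|x\|+\frac{\|e\|^2}4+\frac{\mathcal E(x)}2.$$
Using $\|x\|_\mu^2\le2H\mathcal E(x)$ and $\|x\|\le\lambda^{-1/2}\|x\|_\mu$, we obtain $\|x\|_\mu\le5H\lambda^{-1/2}\|e\|$.

On the circle $\zeta=\frac T{T+1}\exp(\mathrm i\vartheta)$, $|\vartheta|\le\pi$, we have $|\zeta|^{-T}\le3$ and $|1-\zeta|\simeq T^{-1}+|\vartheta|$. Cauchy's formula applied to (10) gives $\|R_ne\|_\mu\lesssim H\lambda^{-1/2}\|e\|\log T$ for $n\le T$. By orthogonality of martingale differences and (8), the second moment of (9) in $\|\cdot\|_\mu$ is $\lesssim KHT\lambda^{-1}\log^2T$. Apply this with $n=T$ and $n=\lfloor T/2\rfloor$. ∎

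### B.5 Proofs of Theorem 4.1 and Proposition 4.1

Lemma 5.5 gives the variance term of Theorem 4.1. By Jensen's inequality,
$$\|\mathbb E\bar\theta_T-\theta^\star\|_\mu^2\le\frac2T\sum_{t=\lfloor T/2\rfloor}^{T-1}\|f_t\|_\mu^2,$$
which is $\lesssim L_T=K/\sqrt\tau$ by Lemma 5.4.

For the other bias bound, note that $\|f\|_D^2\le4\|f\|_\mu^2/\lambda\le8H\mathcal E(f)/\lambda$. Lemma 5.3 with $v=0$ then gives
$$\|f_t\|_D^2\le e^{-\alpha\lambda t/(8H)}\|f_0\|_D^2,\qquad\sum_{t'\ge t}\|f_{t'}\|_\mu^2\le\frac{2H}\alpha\|f_t\|_D^2.$$
Moreover, $\lambda\|f_0\|_D^2\le\|p^\star-\nu\|_\mu^2\le\|p^\star\|_\mu^2=R/K$. With $t=\lfloor T/2\rfloor\ge T/3$, the squared bias is at most $4KR\tau^{-1}e^{-\tau/(24K^2)}$. Multiplying by $H^2/K$ proves the bound, and $R\le K$ follows from Lemma 5.1. ∎

In Proposition 4.1, we have $G=\lambda\,\mathrm{Id}$ and $p^\star=\delta_0$. By symmetry, the expected CDF $F_t$ of the $t$-th iterate is the same in all states. Take $L=\lceil L_T\rceil$. Inequality (7), applied at each $t\le T$, gives $\|D(F_t-F_{\nu_L})\|^2\le40/L_T$. Hence $\|DF_t\|\le8/\sqrt{L_T}$, and
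$$|F_t(k)|\le8\sqrt{(k+1)/L_T}\le\tfrac12\qquad\text{whenever }k+1\le L_T/256.$$
The target CDF equals $1$. So the bias of $\bar\theta_T$ has size at least $1/2$ on $\lfloor L_T/256\rfloor\ge L_T/512$ coordinates. Jensen's inequality gives both claims. ∎

## Appendix C. Proof of Theorem 4.2

If $\tau<1$, the claim follows from Theorem 4.1, so assume $L_T\le K$. By Lemma 5.5, it suffices to prove that the mean errors satisfy
$$\Big\|\sum_{t<n}f_t\Big\|_{1,\mu}\lesssim TL_T\sqrt{\log T}\qquad(1\le n\le T).\tag{11}$$

**Step 1: Lifting to trajectories.** The mean iteration depends only on the law of $(\phi(s),r,\phi(s'))$. Let $(i_t,r_t)_{t\ge0}$ be the stationary Markov reward process on $\{1,\dots,d\}$ with this one-step law, and write $\mu_i=\Sigma_{ii}$. Add independent uniform variables $U_t$, with rounding maps $\sigma_t$. Let $\omega=(i_t,r_t,U_t)_{t\ge0}$, and let $\omega'$ be its shift.

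The intervals $\sigma_0\circ\dots\circ\sigma_t(\{0,\dots,K\})$ are nested and have expected length $\gamma^{t+1}K$. They therefore shrink almost surely to a point $X(\omega)$, and $X(\omega)=\sigma_0(X(\omega'))$.

We obtain a system from the tuple $(\omega,r_0,U_0,\omega')$ by taking $\mathcal V$ to be all square-integrable functions, $G$ to be multiplication by $\mu_{i_0}$, and $p=\delta_X$. In this system $\mathsf Af(\omega)=f(\omega)-Sf(\omega')$. Let $\hat f_t$ solve (5) from $F_\nu-F_{\delta_X}$.

By the Markov property, $\mathbb E[\delta_X\mid i_0]$ solves the fixed point equation of the feature system, so it equals $p^\star$. Likewise, $\mathbb E[\hat f_t\mid i_0]=f_t$ by induction. By Jensen's inequality, it suffices to prove (11) for $\hat f_t$. From now on the norms refer to the law of $\omega$.

Write $\hat f_t=f_t^\nu-f_t^X$, where the two terms solve (5) from the restrictions to $I$ of $F_\nu$ and $F_{\delta_X}$. Lemma 5.3 with $v=0$ gives
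$$\sum_{t\ge0}\|f_t^\nu\|_\mu^2\le2TL_T^2/K\le2T\min\{L_T,L_T^2\}.$$
The first inequality and Cauchy–Schwarz prove (11) for $f^\nu_t$.

Let $Z(\zeta)=\sum_t\zeta^tf_t^X$ on the circle $\zeta=\frac T{T+1}\exp(\mathrm i\vartheta)$. Apply Lemma 5.4 to $\hat f_t$ at the times $T,2T,\dots$, and use $|\zeta|^T\le1/2$. Parseval's identity then gives
$$\int_{-\pi}^\pi\|Z\|_\mu^2\,d\vartheta\lesssim T\min\{L_T,L_T^2\}.\tag{12}$$

**Step 2: Concentration near $X$.** With $z$ as in (10), the recursion (5) becomes
$$\frac z{\mu_{i_0}}D^\top DZ(\omega)+Z(\omega)-SZ(\omega')=\frac{D^\top Df_0^X(\omega)}{\alpha\zeta\mu_{i_0}}.\tag{13}$$
Define $w_\omega(k)=k-X$ for $k\ge X$ and $w_\omega(k)=X-1-k$ for $k<X$. This weight is $1$-Lipschitz. It vanishes on $\{X-1,X\}$, which contains the support of the right side of (13).

The map $\sigma_0$ is monotone and $1$-Lipschitz, and it sends $X(\omega')$ to $X(\omega)$. Hence $w_\omega(\sigma_0(j))\le w_{\omega'}(j)$ for every retained $j$. Since $U_0$ is independent of $(r_0,\omega')$,
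$$\mathbb E\|w_\omega SZ(\omega')\|^2\le\gamma\|wZ\|_\mu^2.$$
Pair (13) with $w_\omega^2Z(\omega)$, and take real parts and expectations. For $\operatorname{Re}z>0$, Lemma E.1 gives
$$(1-\sqrt\gamma)\|wZ\|_\mu^2\le\frac{|z|^2}{\lambda\operatorname{Re}z}\|Z\|_\mu^2.$$

If $\vartheta^2\le1/(2T)$, then $\alpha\operatorname{Re}z=(1+1/T)\cos\vartheta-1\ge1/(2T)$. Also $\alpha|z|\le2|1-\zeta|$ and $1-\sqrt\gamma\ge1/(2H)$. Therefore $\|wZ\|_\mu\le x\|Z\|_\mu$ with $x=4TL_T|1-\zeta|$. Since $\sum_k(1+w_\omega(k)^2/x^2)^{-1}\le2+\pi x$, Cauchy–Schwarz yields
$$\|Z\|_{1,\mu}^2\lesssim(1+TL_T|1-\zeta|)\,\|Z\|_\mu^2\qquad(\vartheta^2\le1/(2T)).$$
For the remaining $\vartheta$, we use $\|Z\|_{1,\mu}^2\le K\|Z\|_\mu^2$.

**Step 3: Inversion.** Cauchy's formula gives
$$\sum_{t<n}f_t^X=\frac1{2\pi}\int_{-\pi}^\pi\frac{Z(\zeta)}{(1-\zeta)\zeta^{n-1}}\,d\vartheta.$$
By Step 2, (12) and Cauchy–Schwarz in $\vartheta$,
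$$\Big\|\sum_{t<n}f_t^X\Big\|_{1,\mu}^2\lesssim T\min\{L_T,L_T^2\}\big(T+TL_T\log T+K\sqrt T\big).$$
Finally, $K=L_T\sqrt\tau\le L_T\sqrt T$, so the right side is $\lesssim T^2L_T^2\log T$. This proves (11). ∎

## Appendix D. Proof of Theorem 4.3

In this appendix, all constants may depend on $\gamma$, but not on $m$, $n$, $K$ or $\beta$.

### D.1 The Instance

Let $q_1,\dots,q_m$ be the standard basis of $\mathbb R^m$. Let $q_{m+1},\dots,q_{2m}$ be an orthonormal Hadamard basis, with entries $\pm m^{-1/2}$. Then $\sum_aq_aq_a^\top=2\,\mathrm{Id}$. We write $\mathbb E_a$ for the average over $a\in\{1,\dots,2m\}$.

The states are the pairs $(a,b)$ with $b\in\{0,1\}$. With $\mathsf e_a$ the standard basis of $\mathbb R^{2m}$, the features are
$$\phi(a,b)=(\mathsf e_a,\ b\,q_a)/\sqrt2\in\mathbb R^{2m}\times\mathbb R^m.$$
With probability $\rho\in[0,1/14]$ the chain stays where it is. Otherwise it draws a fresh uniform state. Thus $\mu$ is uniform. The reward for a transition from $(a,b)$ to $(a',b')$ is
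$$r=H(y_a-\gamma y_{a'}),\qquad\text{where }|y_a-\tfrac12|\le\tfrac1{8H}.$$
Hence $r\in[1/4,3/4]$, and the return from $(a,b)$ telescopes to $Hy_a$. The numbers $y_a$ and $\rho$ are chosen in D.2.

A direct computation gives
$$\langle\theta,\theta'\rangle=\sum_a\Big(2\langle\theta[a,0],\theta'[a,0]\rangle+\langle\theta[a,1]-\theta[a,0],\ \theta'[a,1]-\theta'[a,0]\rangle\Big).\tag{14}$$
The form $2x^2+(y-x)^2$ has eigenvalues $2\pm\sqrt2$, which proves item 1.

The coordinate $a$ is itself a Markov reward process, and its indicators lie in the span of the features. So $p^\star(a,b)=p^\star(a)$ is its tabular categorical fixed point. This is the law of $X$ in Appendix C, given the initial state $a$. Each rounding error has size less than one, so
$$|X-Ky_a|\le\textstyle\sum_t\gamma^t=H.\tag{15}$$
This proves item 2.

Identify a vector in $\mathbb R^I$ with a step function on the cells $[k/K,(k+1)/K)$ of $[0,1]$, and let $Q$ denote averaging over cells. Then $Y(r)$ is composition with the inverse of $x\mapsto r/H+\gamma x$, with extension by zero, followed by $Q$. When the chain stays at $(a,b)$, we have $r=y_a$, and this affine map is
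$$\Gamma_a(x)=(1-\gamma)y_a+\gamma x.$$
For parameters, put $|u|_2=\|u\|_\mu/\sqrt K$ and $|u|_1=\|u\|_{1,\mu}/K\le|u|_2$. For $g:[0,1]\to\mathbb R^m$, put $|g|_2^2=m^{-1}\int\|g\|^2=\mathbb E_a\int(q_a^\top g)^2$.

### D.2 A Test Function

Define
$$Mg=\frac\gamma2\sum_aq_aq_a^\top(g\circ\Gamma_a).$$
The bound $\|\sum_ax_aq_a\|^2\le2\sum_ax_a^2$ and a change of variables give $|Mg|_2^2\le\gamma|g|_2^2$. Also $(Mg)'=\gamma M(g')$. Let $N\ge3$ be the denominator of $\gamma$ in lowest terms, and set
$$\ell=\frac1{32H}(2mN)^{-n}.$$

**Lemma D.1.** There is a constant $c_1>0$ for which one can choose $(y_a)$, $\rho$ and a smooth $g:[0,1]\to\mathbb R^m$ with the following properties. First, $|q_a^\top g|\le1$ pointwise for all $a>m$. Second, $f=\sum_{k\ge0}\rho^kM^kg$ satisfies $|f^{(j)}|_2\lesssim\ell^{-j}$ for $j=0,1,2$. Third,
$$|\Lambda|\ge c_1^n\ell^{-3/2},\qquad\text{where }\Lambda:=\mathbb E_a\,q_a^\top f'(y_a).$$

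*Proof.* **Choice of the rewards.** For a word $\mathbf a=(a_1,\dots,a_n)$, let
$$x_{\mathbf a}=\Gamma_{a_n}\circ\dots\circ\Gamma_{a_2}(y_{a_1})=\gamma^{n-1}y_{a_1}+(1-\gamma)\sum_{i=2}^n\gamma^{n-i}y_{a_i}.$$
If $\mathbf a\ne\mathbf a'$, some $y_a$ appears in $x_{\mathbf a}-x_{\mathbf a'}$ with coefficient
$$\epsilon_1\gamma^{n-1}+(1-\gamma)\sum_{i\ge2}\epsilon_i\gamma^{n-i},$$
where the $\epsilon_i\in\{0,\pm1\}$ are not all zero. This is a nonzero polynomial in $\gamma$ with integer coefficients in $[-2,2]$. Its rational roots have denominator at most $2$. Its value at $\gamma$ is therefore nonzero, and so has modulus at least $N^{-n}$.

Draw the $y_a$ independently and uniformly from their interval, which has length $1/(4H)$. Then
$$\mathbb P(|x_{\mathbf a}-x_{\mathbf a'}|\le2\ell)\le16HN^n\ell=\tfrac12(2m)^{-n}.$$
Call $\mathbf a$ *isolated* if $x_{\mathbf a}$ is farther than $2\ell$ from all other $x_{\mathbf a'}$. Each word is isolated with probability at least $1/2$.

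There are $m^n$ words that alternate between the two bases and end with $a_n\le m$. Fix $(y_a)$ so that the set $\mathcal G$ of isolated words among these has at least $m^n/2$ elements.

**Choice of $g$.** Let $\Pi_{\mathbf a}=\prod_{i<n}q_{a_i}^\top q_{a_{i+1}}$. On $\mathcal G$, it has modulus $m^{-(n-1)/2}$. Fix a smooth $\varsigma$ supported in $(-1,1)$ with $|\varsigma|\le1$ and $\varsigma'(0)=1$. Put
$$g(x)=\sqrt m\sum_{\mathbf a\in\mathcal G}\operatorname{sign}(\Pi_{\mathbf a})\,\varsigma\Big(\frac{x-x_{\mathbf a}}\ell\Big)\,q_{a_n}.$$
The bumps are disjoint. Hence $|q_a^\top g|\le1$ for $a>m$, and $|(M^kg)^{(j)}|_2\le|g^{(j)}|_2\lesssim\ell^{-j}$. This gives the first two properties.

**Choice of $\rho$.** We have $\Lambda=\sum_k\rho^k\Lambda_k$ with $\Lambda_k=\mathbb E_aq_a^\top(M^kg)'(y_a)$. The inequality $\sup|\varphi|^2\le\|\varphi\|_{L^2}^2+2\|\varphi\|_{L^2}\|\varphi'\|_{L^2}$ on $[0,1]$ gives $|\Lambda_k|\le A\ell^{-3/2}$ for a constant $A$. By isolation,
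$$\Lambda_{n-1}=\frac1{2m}\Big(\frac{\gamma^2}2\Big)^{n-1}\sum_{\mathbf a}\Pi_{\mathbf a}\,q_{a_n}^\top g'(x_{\mathbf a})\ge\frac14\Big(\frac{\gamma^2}2\Big)^{n-1}\frac{m^{n/2}}\ell\ge c_0^n\ell^{-3/2}$$
for a constant $c_0>0$. Apply Lemma E.2 to $\sum_{k\le J}(x/14)^k\Lambda_k$, with $J\ge n$, and bound the remaining terms. This gives
$$\max_{0\le\rho\le1/14}|\Lambda|\ge7^{-J}\big[(c_0/14)^n-A2^{-J}\big]\ell^{-3/2}.$$
Take $J$ to be a large constant multiple of $n$, and let $\rho$ attain the maximum. ∎

### D.3 A Lower Bound for an Average of the Mean Errors

Let $h\in(0,1]$, and assume that $K\ge1/h$ and that $K$ exceeds a large constant. Put $T_*=m/(\beta h^2)$ and $\zeta=T_*/(T_*+1)$. Define
$$\Xi_t=\sum_{j<t}(\mathbb E\theta_j-\theta^\star),\qquad u=(1-\zeta)\sum_{t\ge0}\zeta^t(\mathbb E\theta_t-\theta^\star)=(1-\zeta)^2\sum_{t\ge1}\zeta^{t-1}\Xi_t.$$
Lemma 5.4, followed by Jensen's inequality for the geometric weights, gives
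$$|\Xi_t|_2\lesssim t^{3/4}T_*^{1/4}\sqrt h,\qquad|u|_2\lesssim\sqrt h.\tag{16}$$
Summing the mean recursion gives
$$zD^\top D(u+\theta^\star)+\bar Au=0,\qquad z=\frac1{\alpha T_*}=\frac{K^2h^2}m.\tag{17}$$

**Step 1: The error is small near the endpoints.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[\frac1{8H},1-\frac1{8H}]$ and vanishes outside $[\frac1{16H},1-\frac1{16H}]$. Let $w(k)=1-\chi(k/K)$, and pair (17) with $w^2u$.

Since $r\in[1/4,3/4]$, each map $x\mapsto r/H+\gamma x$ sends $[0,1]$ into $[\frac1{4H},1-\frac1{4H}]$. Hence $wY(r)=0$, and $\langle w^2u,\bar Au\rangle=\|wu\|_\mu^2$.

By (15), $p^\star$ vanishes on the support of $D(w^2u)$. There, each block of $D\theta^\star$ represents the constant $-1/(K+1)$. By (14), these blocks have total squared norm at most $4m/K$. The weight $w$ is $O(1/K)$-Lipschitz, so Lemma E.1 gives
$$\|wu\|_\mu^2\le z\Big[-\|D(wu)\|^2+O\Big(\frac{\|u\|^2}{K^2}\Big)+\sqrt{\frac{4m}K}\Big(\|D(wu)\|+O\Big(\frac{\|u\|}K\Big)\Big)\Big].$$
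By item 1 and (16), $\|u\|^2\lesssim mK$. The right side is thus $\lesssim zm/K=Kh^2$. Since $|w-(1-\chi)|\lesssim1/K\le h$ pointwise,
$$\Big(\mathbb E\int(1-\chi)^2u[s]^2\Big)^{1/2}\lesssim h.\tag{18}$$

**Step 2: The Bellman term.** Let $\varphi_a=\chi\,q_a^\top f$. Define a parameter $\psi$ by
$$\psi[a,b]=(2b-1)\,Q\varphi_a.$$
Such a parameter exists because $\psi[a,1]-\psi[a,0]=2q_a^\top Q(\chi f)$. Similarly, write $u[a,1]-u[a,0]=q_a^\top\tilde u$ for an $\mathbb R^m$-valued step function $\tilde u$.

When the chain draws a fresh state, $b$ is independent of $(a,r,s')$. Such transitions therefore contribute zero to $\mathbb E\langle\psi[s],Y(r)u[s']\rangle$. It follows that
$$\frac1K\langle\psi,\bar Au\rangle=\frac12\,\mathbb E_a\int(Q\varphi_a)\cdot\big(\mathrm{Id}-\rho Y(y_a)\big)(q_a^\top\tilde u).$$
Now use $\|\varphi_a-Q\varphi_a\|_{L^2}\le\|\varphi_a'\|_{L^2}/K$, a change of variables, and $\chi\circ\Gamma_a=1$. The right side becomes
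$$\frac1{2m}\int(\chi f-\rho Mf)^\top\tilde u+O\Big(\frac{\sqrt h}{K\ell}\Big).$$
Here $\chi f-\rho Mf=g-(1-\chi)f$. By (18), the term $(1-\chi)f$ contributes $O(h)$. For the term $g$, expand in the Hadamard basis:
$$\frac1{2m}\Big|\int g^\top\tilde u\Big|\le\frac1{2m}\sum_{a>m}\int|q_a^\top\tilde u|\le2|u|_1.$$
Altogether,
$$\frac1K|\langle\psi,\bar Au\rangle|\le2|u|_1+O\Big(h+\frac{\sqrt h}{K\ell}\Big).\tag{19}$$

**Step 3: The difference terms.** The parameter $\psi$ vanishes near both endpoints, so $-D^\top D\psi$ is its second difference. Thus $|D^\top D\psi|_2\lesssim(K\ell)^{-2}$. By item 1 and (16),
$$\frac Km|\langle D^\top D\psi,u\rangle|\lesssim\sqrt h\,\ell^{-2}.\tag{20}$$

The entries of $DQ\varphi_a$ sum to zero, so this vector is orthogonal to $\nu$. Since $\theta^\star[a,1]=\theta^\star[a,0]$, identity (14) gives
$$\frac Km\langle D\psi,D\theta^\star\rangle=-4\,\mathbb E_a\langle KDQ\varphi_a,\ p^\star(a)\rangle.$$
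The $k$-th entry of $KDQ\varphi_a$ is a weighted average of $\varphi_a'$ over $[\frac{k-1}K,\frac{k+1}K]$. By (15), on the support of $p^\star(a)$ it differs from $\varphi_a'(y_a)=q_a^\top f'(y_a)$ by $O(K^{-1/2}\|\varphi_a''\|_{L^2})$. As $K\ge1/h$,
$$\frac Km\langle D\psi,D\theta^\star\rangle=-4\Lambda+O(\sqrt h\,\ell^{-2}).\tag{21}$$

Pair (17) with $\psi/K$, and insert (19)–(21) and Lemma D.1. For a constant $A_1$,
$$|u|_1\ge2c_1^nh^2\ell^{-3/2}-A_1\Big(h^{5/2}\ell^{-2}+h+\frac{\sqrt h}{K\ell}\Big).\tag{22}$$

### D.4 From the Average to the Sample Complexity

Let $\xi=c_2^n$, where the constant $c_2\in(0,1)$ is small enough that $2c_1^n\ge(3A_1+1)\xi$ for all $n\ge2$. Choose $m_0$ so that $\ell\le\xi^6$ whenever $m\ge m_0$. Set $h=\xi^2\ell$, and suppose that
$$\varepsilon\le\tfrac12\xi^4\sqrt h=\tfrac12\xi^5\sqrt\ell,\qquad K\ge\varepsilon^{-2}.\tag{23}$$
Then $K\ell\ge\xi^{-4}$, and the assumptions on $K$ in D.3 hold once $m_0$ is large. Inequality (22) gives
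$$|u|_1\ge\sqrt h\,(2c_1^n\xi^3-3A_1\xi^4)\ge\xi^4\sqrt h.$$

Let $T_0=T_{\mathcal W}(\varepsilon)$. By Jensen's inequality, $|\mathbb E\bar\theta_t-\theta^\star|_1\le\varepsilon$ for all $t\ge T_0$. We also have
$$\Xi_t=\Xi_{\lfloor t/2\rfloor}+\lceil t/2\rceil(\mathbb E\bar\theta_t-\theta^\star).$$
Induction gives $|\Xi_t|_1\le t\varepsilon+\max_{t'<T_0}|\Xi_{t'}|_1$ for every $t$. Substituting this in the definition of $u$ and using (16),
$$\xi^4\sqrt h\le|u|_1\le\varepsilon+O\big((T_0/T_*)^{3/4}\sqrt h\big).$$
By (23), it follows that
$$T_0\gtrsim\xi^{16/3}T_*=\frac{\xi^{4/3}m}{\beta\ell^2}.$$
Recall that $\xi=c_2^n$ and $\ell=(2mN)^{-n}/(32H)$. For a small enough constant $c$, the condition $\varepsilon\le(c/m)^{n/2}$ implies the first part of (23), and the last display implies $T_0\ge\beta^{-1}m(cm)^{2n}$. This proves item 3. ∎

## Appendix E. Other Technical Lemmas

**Lemma E.1.** Let $w$ be a real $\varkappa$-Lipschitz sequence and let $Z\in\mathbb C^I$. Then
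$$\langle DZ,D(w^2Z)\rangle=\|D(wZ)\|^2+E_1+\mathrm iE_2,$$
where $E_1,E_2$ are real, $|E_1|\le\varkappa^2\|Z\|^2$ and $|E_2|\le2\varkappa\|D(wZ)\|\|Z\|$. Consequently, for $\operatorname{Re}z>0$,
$$\operatorname{Re}\big(z\langle DZ,D(w^2Z)\rangle\big)\ge-\frac{\varkappa^2|z|^2}{\operatorname{Re}z}\|Z\|^2.$$
Both statements extend to vector-valued $Z$ by summing over coordinates.

*Proof.* Put $x=Z(k)$, $y=Z(k-1)$, $a=w(k)$ and $b=w(k-1)$. The $k$-th term of the product is $(x-y)(a^2\bar x-b^2\bar y)$. Its real part is $|ax-by|^2-(a-b)^2\operatorname{Re}(x\bar y)$. Its imaginary part is $(a-b)\operatorname{Im}[(ax-by)(\bar x+\bar y)]$. Summing and applying Cauchy–Schwarz gives the first claim. Minimizing over the value of $\|D(wZ)\|$ gives the second. ∎

**Lemma E.2.** Every coefficient of a polynomial $P$ of degree at most $J$ has modulus at most $7^J\max_{[0,1]}|P|$.

*Proof.* Bernstein's lemma [18, Theorem 5.5.7], for the interval $[0,1]$, states that
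$$|P(x)|\le\big|v+\sqrt{v^2-1}\big|^J\max_{[0,1]}|P|,\qquad v=2x-1,$$
for all $x\in\mathbb C$, with the branch of larger modulus. On $|x|=1$, this modulus is at most $3+\sqrt{10}<7$. Cauchy's estimate completes the proof. ∎
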